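\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{The fitness value of information with an incomplete repertoire of phenotypes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cue is useful only to an organism that can act on it. We consider the standard model of growth in which the environment is drawn independently each year and the whole population sees the same cue. Let $G_m$ be the largest fitness value that a given cue has under any fitness matrix with $m$ phenotypes. How quickly can this value fall when $m$ is reduced? We show that a fraction $f$ of the phenotypes can always secure an explicit amount, which for fixed $0<f<1$, large $m$ and small $G_m$ is asymptotic to $fG_m^2/(2(1-f))$. Our main result is that this quadratic law, including its constant, is the true worst case when $G_m$ tends to zero more slowly than $m^{-1/4}$ and faster than $(\log m)^{-4}$. Thus there are cues for which the loss of one percent of the phenotypes destroys all but a vanishing share of the value, however the remaining phenotypes are redesigned. Such cues require many more environments than phenotypes: with $n\geq m$ environments, $G_m$ is at least the fraction $(m-1)/(n-1)$ of the mutual information, and this fraction is sharp.
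\end{abstract}

\section{Introduction}

Organisms meet a great variety of conditions with a limited stock of responses. A year may be wet or dry, early or late, and rich or poor in each of many foods and enemies, while a seed or a cell can enter only so many developmental states. Information about the coming year raises fitness only by changing how often these states are used.

Bergstrom and Lachmann \cite{BL,DBL} measure the worth of a cue by the increase in long-term growth rate that it permits. As in the theory of gambling and investment \cite{Kelly,BC}, this fitness value is at most the mutual information between cue and environment. They point out that the bound can be computed with no knowledge of the organism's fitness matrix. To reach the bound, however, they supply the organism with one phenotype for every environment. Suppose that we still know nothing about the fitnesses, but can count the phenotypes.

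\begin{quote}
{\bf Definition:} The {\em $m$-phenotype value} $G_m$ of a cue is the largest fitness value that the cue has under any fitness matrix with $m$ phenotypes.
\end{quote}

Later work has treated inheritance and individual sensing \cite{RL} and the least information needed for a given growth rate \cite{ME}. Kobayashi and Sughiyama \cite{KS} allow fewer phenotypes than environments and express the resulting loss as a relative entropy. In statistics, the corresponding approximation error has been bounded in terms of alphabet sizes \cite{MRA}. The closest work that we know is that of Bhatt, Nazer, Ordentlich and Polyanskiy \cite{BNOP}, who study how much information survives when a signal is sorted into $m$ classes. In biological terms, they treat organisms that answer each cue with a single phenotype. For such organisms, $k<m$ phenotypes can always obtain the fraction $(k-1)/m$ of what $m$ phenotypes can \cite[Corollary 1]{BNOP}.

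Here we ask how much a cue can lose in value when a bet-hedging organism has only part of a repertoire. For large repertoires and small values, we find that the worst case is no longer proportional:
\[
G_{\lfloor fm\rfloor}\approx\frac{f}{2(1-f)}\,G_m^2 .
\]
Result 3 gives the lower bound, in an exact form that holds for every cue and every $m$. Result 4, the main result, gives cues that attain it asymptotically for every fixed $0<f<1$, throughout the range $m^{-1/4}\ll G_m\ll(\log m)^{-4}$. Result 2 shows that this collapse cannot occur when the number of environments is comparable to the number of phenotypes.

\section{A model with $m$ phenotypes}

Each year an environment $\Phi$ and a cue $C$ are drawn from a joint distribution $P$ on a finite set, independently of other years. All individuals experience the same pair. We assume that the marginals $p(\phi)$ and $\Pr(c)$ are positive, and write $\mu$ for their product. Logarithms are natural, $D$ is relative entropy, and $I=D(P\|\mu)$ is the mutual information.

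A fitness matrix $W$ has non-negative entries $w_{\phi j}$, one column for each phenotype, and no zero row. A lineage that produces the phenotypes in proportions $x$ multiplies by $(Wx)_\phi$ in environment $\phi$. The fitness value of the cue is
\[
G=\max_{x(\cdot)}\E_P\log (Wx(C))_\Phi-\max_x\E_P\log(Wx)_\Phi .
\]

What happens when we maximize over $W$ as well? Let $\mathcal Q_m$ be the set of mixtures of $m$ product distributions on pairs $(\phi,c)$. This compact set consists of the distributions of non-negative rank at most $m$.

\begin{quote}
{\bf Result 1:} For every cue,
\begin{equation}\label{eq:formula}
G_m=\max_{Q\in\mathcal Q_m}\E_P\log\frac{Q}{\mu}=I-\min_{Q\in\mathcal Q_m}D(P\|Q).
\end{equation}
Every optimal $Q$ has the same marginals as $P$.
\end{quote}

This is the loss formula of \cite{KS} combined with the usual optimality condition for log-optimal strategies \cite{CT}; we include the short derivation. Let $x^*$ be optimal without the cue, let $x(c)$ be optimal with it, and put
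\begin{equation}\label{eq:K}
K=\sum_{j=1}^m K_j,\qquad K_j(\phi,c)=\frac{w_{\phi j}\,x_j(c)}{(Wx^*)_\phi}.
\end{equation}
Then $G=\E_P\log K$. Moving from $x^*$ toward phenotype $j$ cannot increase the uninformed growth rate, so $\E[w_{\Phi j}/(Wx^*)_\Phi]\leq1$. Hence $\E_\mu K\leq1$, and the distribution $Q=\mu K/\E_\mu K$ lies in $\mathcal Q_m$ and satisfies $G\leq\E_P\log(Q/\mu)$.

Conversely, let $Q$ be optimal. Rescaling its rows to have sums $p(\phi)$ keeps it in $\mathcal Q_m$ and lowers $D(P\|Q)$ by the relative entropy between the two row marginals. These marginals therefore already agree, and the same holds for columns. Regard the mixture component $j$ as a hidden variable, and set $w_{\phi j}=Q(\phi|j)/p(\phi)$ and $x_j(c)=Q(j|c)$. Each phenotype has mean fitness one, so by Jensen's inequality the uninformed growth rate is at most zero. The strategy $x(c)$ grows at rate $\E_P\log(Q/\mu)$. This proves Result 1.

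In particular, some organism with $m$ phenotypes attains the mutual information exactly when $P$ has non-negative rank at most $m$. The minimization in (\ref{eq:formula}) is the problem of non-negative matrix factorization under relative entropy \cite{LS}, so the results below also apply to that problem.

\section{Two contrasting examples}

\subsection*{Example 1}

Take $n\geq2$ equally likely environments. With a small probability $\varepsilon$ the cue names the true environment, and otherwise it names one at random. The matrix $P$ has one singular value $1/n$ and $n-1$ singular values $\varepsilon/n$. For fixed $n$ and distributions $Q$ within $O(\varepsilon)$ of $P$,
\[
D(P\|Q)=\frac{n^2}{2}\sum_{\phi,c}\bigl(P(\phi,c)-Q(\phi,c)\bigr)^2+O(\varepsilon^3).
\]
Taking $Q=\mu$ gives $I=(n-1)\varepsilon^2/2+O(\varepsilon^3)$. An optimal $Q\in\mathcal Q_m$, for $m\leq n$, has $D(P\|Q)\leq I$, so it is within $O(\varepsilon)$ of $P$ by Pinsker's inequality. Its rank is at most $m$. By the Eckart--Young theorem, the sum above is then at least the sum of the $n-m$ smallest squared singular values of $P$. Thus
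\begin{equation}\label{eq:ex1}
G_m\leq\Bigl(\frac{m-1}{n-1}+O(\varepsilon)\Bigr)I .
\end{equation}
Result 2 will supply the matching lower bound. To leading order, each phenotype after the first adds the same amount.

\subsection*{Example 2}

Now let the environment consist of $s$ factors, each at one of $d$ levels, where $s<d$. One may picture $s$ kinds of food, each of which appears in one of $d$ forms in a given year. The cue is a forecast of every factor, and {\em exactly one of its $s$ predictions is correct}. Formally, $P$ is uniform on the pairs of sequences $\phi,c\in\{1,\dots,d\}^s$ that agree in exactly one position.\footnote{Pairs of sets with exactly one common element are familiar from the study of set disjointness in communication complexity \cite{Raz}.} Put $\gamma=\log(d/s)$.

Consider $sd$ specialists, one for each factor $i$ and level $v$. Specialist $(i,v)$ has fitness $d$ if $\phi_i=v$ and zero otherwise. Each has mean fitness one, so the uninformed growth rate is at most zero. An informed lineage can divide itself equally among the $s$ specialists $(i,c_i)$. Exactly one succeeds, and the lineage multiplies by $d/s$ every year. Hence
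\begin{equation}\label{eq:ex2}
G_{sd}\geq\gamma .
\end{equation}

Suppose instead that the organism has specialists for only a fraction $f$ of the factors, together with a generalist of constant fitness one. Following the forecast is now a gamble, which pays $e^\gamma/f$ with probability $f$ and nothing otherwise. The best division between this gamble and the generalist grows at Kelly's rate
\begin{equation}\label{eq:h}
h_f(\gamma)=f\gamma+(1-f)\log\frac{1-f}{1-fe^{-\gamma}} .
\end{equation}
We have $h_f(0)=0$ and $h_f'(\gamma)=f(1-e^{-\gamma})/(1-fe^{-\gamma})$. So $h_f$ is increasing for $\gamma\geq0$, and
\begin{equation}\label{eq:hsmall}
h_f(\gamma)=\frac{f}{2(1-f)}\,\gamma^2+O(\gamma^3),
\end{equation}
uniformly for $f$ bounded away from one.

A gain of order $\gamma$ has become one of order $\gamma^2$. This raises two questions. Could some other cue fare worse? And could better-designed phenotypes rescue this one? We take them in turn.

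\section{Extending the examples}

Each example is a worst case. Example 1 is the worst when the number of environments is given.

\begin{quote}
{\bf Result 2:} If there are $n\geq2$ environments and $1\leq m\leq n$, then every cue satisfies
\[
G_m\geq\frac{m-1}{n-1}\,I .
\]
For each $m$ and $n$, the constant is the best possible.
\end{quote}

The last assertion is (\ref{eq:ex1}). For the inequality we split the information among the successive questions ``is it environment 1?'', ``is it environment 2?'', and so on. Bhatt et al.\ \cite{BNOP} use this decomposition to build quantizers, whose number of classes is multiplied by a logarithmic factor for each question retained. With hedging, each question costs one additional phenotype.

Label the environments $1,\dots,n$. Let $t_i=\Pr(\Phi=i\,|\,\Phi\geq i)$, and let $t_i(c)$ be the same probability given also $C=c$, chosen arbitrarily where undefined. For $i<n$ put
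\[
I_i=\sum_c\Pr(C=c,\,\Phi\geq i)\,D\bigl(t_i(c)\,\|\,t_i\bigr),
\]
where $D$ compares two Bernoulli distributions. Given $S\subseteq\{1,\dots,n-1\}$, perform $n$ independent trials. Trial $i<n$ succeeds with probability $t_i(c)$ if $i\in S$ and $t_i$ otherwise, and trial $n$ always succeeds. Let $q_c$ be the distribution of the first success. Expanding the logarithm trial by trial gives
\[
\E_P\log\frac{q_C(\Phi)}{p(\Phi)}=\sum_{i\in S}I_i .
\]
When $S$ is the whole set, $q_c$ is the posterior distribution, so $\sum_{i<n}I_i=I$.

Now let $S$ index the $m-1$ largest terms. The first success is $\min(J,J')$, where $J$ is the first success in $S\cup\{n\}$ and $J'$ is the first outside $S$. These two variables are independent, $J$ takes at most $m$ values, and the distribution of $J'$ does not depend on $c$. Thus every $q_c$ is a mixture of the same $m$ distributions, those of $\min(j,J')$ for $j\in S\cup\{n\}$. So $\Pr(c)q_c(\phi)$ belongs to $\mathcal Q_m$, and Result 2 follows from (\ref{eq:formula}).

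This guarantee says little when environments are very numerous. The next one does not involve their number. It says that every organism can do as well with part of its repertoire as the organism of Example 2.

\begin{quote}
{\bf Result 3:} Suppose that a cue has value $G$ under a fitness matrix $W$ with $m$ phenotypes. Let $2\leq k\leq m$ and $f=(k-1)/m$. Then some $k-1$ of the phenotypes, together with one generalist whose fitnesses are those of the best uninformed mixture $Wx^*$, give the cue a value of at least $h_f(G)$. Consequently
\[
G_k\geq h_f(G_m).
\]
\end{quote}

We may assume that $G>0$. The reduced organism has the same uninformed growth rate as the original, since its strategies are among those of the original and include $x^*$. Choose a set $S$ of $k-1$ phenotypes uniformly at random, and fix $\lambda>0$. On receiving $c$, let the organism produce each $j\in S$ with weight $x_j(c)$ and the generalist with weight $\lambda$. In the notation of (\ref{eq:K}), with a subscript $S$ denoting a sum over $S$, its gain is
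\[
\E_P\log(\lambda+K_S)-\E_P\log\bigl(\lambda+x_S(C)\bigr).
\]
We have $K>0$ on the support of $P$, and there concavity gives
\[
\log(\lambda+K_S)\geq\frac{K_S}{K}\log(\lambda+K)+\Bigl(1-\frac{K_S}{K}\Bigr)\log\lambda .
\]
Averaged over $S$, both $K_S/K$ and $x_S(c)$ equal $f$. In particular the average of $\log(\lambda+x_S(c))$ is at most $\log(\lambda+f)$. Also $\E_P\log(\lambda+K)\geq\log(\lambda+e^G)$, because $y\mapsto\log(\lambda+e^y)$ is convex. The average gain is therefore at least
\[
f\log(\lambda+e^G)+(1-f)\log\lambda-\log(\lambda+f).
\]
For $\lambda=(1-f)/(1-e^{-G})$ we have $\lambda+e^G=e^G(\lambda+f)$, and this expression equals $h_f(G)$. Some $S$ does at least as well as the average, which proves Result 3.

\section{Bounding the value of an incomplete repertoire}

We now show that redesigning the phenotypes cannot rescue Example 2.

\begin{quote}
{\bf Result 4:} Let $\gamma_m$ be a sequence with $m^{1/4}\gamma_m\to\infty$ and $(\log m)^4\gamma_m\to0$. There is a sequence of joint distributions of environment and cue, indexed by $m$, for which $G_m=(1+o(1))\gamma_m$ and, for every fixed $0<f<1$,
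\[
G_{\lfloor fm\rfloor}=(1+o(1))\,\frac{f}{2(1-f)}\,\gamma_m^2 .
\]
\end{quote}

Use Example 2 with $d=\lfloor\sqrt m\rfloor$ and $s=\lfloor de^{-\gamma_m}\rfloor$. Put $k=\lfloor fm\rfloor$ and $\delta=d/s-1$. Then
\[
\delta/\gamma_m\to1,\qquad\delta\sqrt d\to\infty,\qquad\delta\log^4d\to0,\qquad f_d:=k/d^2\to f .
\]
Throughout, $m$ is large, and all error estimates depend only on $f$ and the sequence $\gamma_m$. It is enough to prove
\begin{equation}\label{eq:goal}
G_k\leq\frac{f}{2(1-f)}\,\delta^2+o(\delta^2).
\end{equation}
Indeed, $sd\leq m$, so (\ref{eq:ex2}) gives $G_m\geq\gamma_m$. Result 3 and (\ref{eq:hsmall}) then give the matching lower bound on $G_k$. Since $h_f$ is increasing, they also show that (\ref{eq:goal}) forces $G_m\leq(1+o(1))\gamma_m$.

We use a form of the duality familiar in mathematical finance \cite{KrS}: we reweight the years so that the organism's strategy has no advantage on average, and bound its growth rate by the size of the reweighting. The work lies in finding a small reweighting for an arbitrary set of $k$ phenotypes.

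\subsection*{Correlations between cue and environment}

Here $\mu$ is uniform. Under $\mu$, exactly one agreement occurs with probability $(s/d)(1-1/d)^{s-1}\to1/e$, so $P\leq3\mu$.

For functions on $\{1,\dots,d\}^s$, means, inner products and norms refer to the uniform distribution. Every such function has an orthogonal decomposition $a=\sum_Sa_S$, in which $a_S$ depends only on the positions in $S$ and has mean zero in each of them \cite[Chapter 8]{OD}. We call $a_\ell=\sum_{|S|=\ell}a_S$ the part of degree $\ell$.

Given $\Phi$ and the position of agreement, the other entries of $C$ are independent, each uniform on the $d-1$ wrong levels. Averaging a mean-zero function of one position over the wrong levels multiplies it by $-1/(d-1)$. The agreement lies in a given set of $\ell$ positions with probability $\ell/s$. Therefore
\begin{equation}\label{eq:spec}
\E_P[a(\Phi)b(C)]=\sum_\ell\rho_\ell\langle a_\ell,b_\ell\rangle,\qquad
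\rho_\ell=\Bigl(\frac{-1}{d-1}\Bigr)^{\ell}\Bigl(1-\frac{\ell d}{s}\Bigr).
\end{equation}
The same formula holds for inner products of vector-valued functions. Note that
\[
\rho_0=1,\qquad\rho_1=\frac{\delta}{d-1},\qquad\rho_2=-\frac{1+2\delta}{(d-1)^2},\qquad\max_{\ell\geq3}|\rho_\ell|=O(d^{-3}).
\]

Let $H$ be the Euclidean space of $s\times d$ arrays whose rows sum to zero. Let $z(\phi)\in H$ have entries $1\{\phi_i=v\}-1/d$, and let $z_i$ be this array with all rows but the $i$th set to zero. Then $|z_i|\leq1$, $|z|^2\leq d$ and $\E[zz^T]=\Id/d$ on $H$. For a function $a$, put $\hat a=\E[az]\in H$. Then $a_1=d\langle\hat a,z\rangle$ and $\langle a_1,b_1\rangle=d\langle\hat a,\hat b\rangle$. For $a$ and $b$ of mean zero, (\ref{eq:spec}) gives
\begin{equation}\label{eq:plain}
\E_P[a(\Phi)b(C)]=\delta\langle\hat a,\hat b\rangle+O(d^{-2})\|a\|\|b\| .
\end{equation}
For a linear operator $B$ on $H$, with operator norm $\|B\|$, define
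\[
Z_B(\phi,c)=\langle z(\phi),Bz(c)\rangle,\qquad\tau(B)=\frac{\tr B}{d^2}.
\]

\begin{quote}
{\bf Lemma:} Let $\|B\|\leq1$.

(a) There is an operator $\Gamma$ on $H$ with $\|\Gamma\|=O(\delta)$ such that, for all $a$ and $b$ of mean zero,
\[
\E_P[Z_B\,a(\Phi)b(C)]=\bigl\langle\hat a,(B-\tau(B)\Id+\Gamma)\hat b\bigr\rangle+O(d^{-3/2})\|a\|\|b\|.
\]
(b) The conditional means $\E_P[Z_B|\Phi]$ and $\E_P[Z_B|C]$ are uniformly $O(\delta)$, and $\E_PZ_B^2=\tau(B^TB)-\tau(B)^2+o(1)$.

(c) $\mu(|Z_B|>\log^4d)\leq4d^2\exp(-\log^2d)$.
\end{quote}

For (a), take $\|a\|=\|b\|=1$. By (\ref{eq:spec}), the left side is
\[
\sum_\ell\rho_\ell\bigl\langle(za)_\ell,B(zb)_\ell\bigr\rangle .
\]
The term $\ell=0$ is $\langle\hat a,B\hat b\rangle$. The terms $\ell\geq3$ total $O(d^{-2})$, since $\|za\|\|zb\|\leq d$.

To treat the other two terms, consider the product $z_ia_S$. If $i\notin S$, it is a component with index set $S\cup\{i\}$. If $i\in S$, its mean over position $i$ is a component with index set $S\setminus\{i\}$ and squared norm $\|a_S\|^2/d$, and the remainder has index set $S$. Collecting these three kinds of terms, write $za_\ell=T^+a_\ell+T^-a_\ell+T^0a_\ell$, with degrees $\ell+1$, $\ell-1$ and $\ell$. Within each kind the terms are orthogonal, because they occupy different rows or have different index sets. Hence
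\[
\|T^+a_\ell\|^2\leq d\|a_\ell\|^2,\qquad
\|T^-a_\ell\|^2=\frac{\ell}{d}\|a_\ell\|^2,\qquad
\|T^0a_\ell\|^2\leq\ell\|a_\ell\|^2 .
\]

Since $a_0=0$, we have $(za)_1=T^0a_1+T^-a_2$. The term $\ell=1$ is thus
\[
\rho_1\langle T^0a_1,BT^0b_1\rangle+O(\delta d^{-3/2}).
\]
Its first part is a bilinear form in $\hat a$ and $\hat b$ of norm at most $\rho_1d=O(\delta)$. We include it in $\Gamma$.

Next, $(za)_2$ differs from $T^+a_1$ by a function of norm $O(1)$. The term $\ell=2$ is thus
\[
\rho_2\langle T^+a_1,BT^+b_1\rangle+O(d^{-3/2}).
\]
Write $a_1=\sum_j\alpha_j$ and $b_1=\sum_j\beta_j$, where $\alpha_j$ and $\beta_j$ are the components at position $j$. Then $T^+a_1=\sum_{i\neq j}z_i\alpha_j$, and similarly for $b$. Only terms with the same pair of positions have a non-zero inner product, so
\[
\langle T^+a_1,BT^+b_1\rangle
=\sum_{i\neq j}\E\langle z_i,Bz_i\rangle\,\langle\alpha_j,\beta_j\rangle
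+\sum_{i\neq j}\bigl\langle\E[z_i\beta_i],B\,\E[z_j\alpha_j]\bigr\rangle .
\]
The second sum has absolute value at most $\sum_{i,j}\|\beta_i\|\|\alpha_j\|/d\leq1$. Adding the terms $i=j$ changes the first sum by at most one and turns it into
$(\tr B/d)\langle a_1,b_1\rangle=\tr B\,\langle\hat a,\hat b\rangle$.
Finally $\rho_2\tr B=-\tau(B)+O(\delta)$, and we include this last error in $\Gamma$. This proves (a).

For (b), $z$ has degree one, so $\E_P[Z_B|\Phi]=\rho_1\langle z(\Phi),Bz(\Phi)\rangle=O(\delta)$, and likewise given $C$. Take a singular value decomposition $B=\sum_r\sigma_ru_rv_r^T$. It has at most $d^2$ terms, each with $\sigma_r\leq1$. Apply (a) to $a=\langle z,u_r\rangle$ and $b=\langle z,v_r\rangle$, for which $\hat a=u_r/d$, $\hat b=v_r/d$ and $\|a\|\|b\|=1/d$. Multiplying by $\sigma_r$ and summing gives
\[
\E_PZ_B^2=\tau(B^TB)-\tau(B)^2+O(\delta+d^{-1/2}).
\]

For (c), we use Bernstein's inequality \cite{BLM}. A sum of independent mean-zero terms, each at most $L$ in absolute value and with total variance at most $V$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2V+2Ly/3))$. For any $g\in H$, the sum $\langle z(\phi),g\rangle=\sum_ig_{i,\phi_i}$ is of this form, with variance $|g|^2/d$.

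Put $r=\log^2d$. Each entry of $B^Tz(\phi)$ is such a sum with $|g|\leq1$, so it exceeds $r$ in absolute value with probability at most $2e^{-r}$. If no entry does, then $Z_B=\langle B^Tz(\phi),z(c)\rangle$ is such a sum in $c$, with $L=r$ and $V=1$. It exceeds $r^2$ in absolute value with probability at most $2e^{-r}$. A union bound completes the proof of the lemma.

\subsection*{Reweighting the years}

Let $Q$ be optimal in $\mathcal Q_k$ and put $K=Q/\mu$, so that $G_k=\E_P\log K$. We can write
\[
K=\sum_jK_j,\qquad K_j=\pi_j\,a^{(j)}(\phi)\,b^{(j)}(c),
\]
with at most $k$ terms. Here the $\pi_j$ are positive and sum to one, and the functions $a^{(j)}$ and $b^{(j)}$ are non-negative with mean one. By Result 1, every row and column of $K$ has mean one. In particular $\pi_ja^{(j)}\leq1$ and $\pi_jb^{(j)}\leq1$, and so
\begin{equation}\label{eq:sup}
K_j\leq1/\pi_j .
\end{equation}

The operator $\Theta=\E_\mu[K\,z(\phi)z(c)^T]$ has rank at most $k$, and $\E_\mu[KZ_A]=\tr(\Theta^TA)$ for every operator $A$. Let $\theta$ be the sum of the singular values of $\Theta$. Form $B$ from $\Theta$ by replacing each non-zero singular value with one. Then
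\[
\tr(\Theta^TB)=\theta,\qquad|\tr(\Theta^TA)|\leq\theta\|A\|,\qquad
\tau(B^TB)\leq f_d,\qquad\kappa:=|\tau(B)|\leq f_d .
\]
Our reweighting is
\[
F=1-tZ_B,\qquad t=\frac{\delta(1+\sqrt\delta)}{1-\kappa}=O(\delta).
\]
Combining (\ref{eq:plain}) with part (a) of the lemma, we find for $a$ and $b$ of mean zero that
\begin{equation}\label{eq:weighted}
\bigl|\E_P[F\,a(\Phi)b(C)]-\langle\hat a,A\hat b\rangle\bigr|\leq\eta\|a\|\|b\|,
\end{equation}
where $\eta=O(\delta d^{-3/2})$ and, from now on,
\[
A=\delta\,\Id-t\bigl(B-\tau(B)\Id+\Gamma\bigr).
\]
We have $\|A\|=O(\delta)$, and the choice of $t$ ensures that
\begin{equation}\label{eq:sign}
\E_\mu[KZ_A]\leq\theta\bigl(\delta-t(1-\kappa)+O(\delta^2)\bigr)
=\theta\bigl(-\delta^{3/2}+O(\delta^2)\bigr)\leq0 .
\end{equation}

Now define $M$ and $Y$ by
\begin{equation}\label{eq:split}
M(\phi,c)=\E_P[F|\phi]+\E_P[F|c]-\E_PF,\qquad\frac{P}{\mu}\,F=M+Z_A+Y .
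\end{equation}
Part (b) of the lemma gives $M=1+O(\delta^2)$ uniformly. The rows and columns of $Y$ have mean zero. Hence (\ref{eq:weighted}) implies
\begin{equation}\label{eq:Y}
\bigl|\E_\mu[Y\,a(\phi)b(c)]\bigr|\leq\eta\|a\|\|b\|
\end{equation}
for all real $a$ and $b$, whatever their means. It also holds for complex $a$ and $b$, since a real matrix has the same operator norm over the complex numbers.

\subsection*{Completing the bound}

The terms $K_j$ may be too large in rare years for (\ref{eq:Y}) to be useful directly. We therefore put
\[
K'=\sum_j\min(K_j,6),\qquad K''=K-K',\qquad\nu=\E_\mu K''\geq0 .
\]
If $\xi$ is a Cauchy variable of scale $1/2$, then for $y>0$
\[
\min(y,1)=\sqrt y\,e^{-|\log y|/2}=\E_\xi\,y^{1/2+\mathrm i\xi},
\]
and at $y=0$ we read the power as zero. Apply this to $y=K_j/6$. It expresses $\min(K_j,6)$ as $\sqrt{6\pi_j}$ times an average of products of a function of $\phi$ and a function of $c$, each of norm one. By (\ref{eq:Y}),
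\begin{equation}\label{eq:rem}
|\E_\mu[YK']|\leq\eta\sum_j\sqrt{6\pi_j}\leq\eta\sqrt{6k}=O(\delta d^{-1/2})=o(\delta^2).
\end{equation}

Let $\Omega$ be the set of pairs at which $|Z_B|>\log^4d$ or $|Z_A|>\|A\|\log^4d$. By part (c) of the lemma, $\omega=\mu(\Omega)$ decays faster than any power of $d$. So do $P(\Omega)\leq3\omega$ and, by (\ref{eq:sup}),
\[
\E_\mu[K1_\Omega]\leq\sum_j\min(\pi_j,\omega/\pi_j)\leq k\sqrt\omega .
\]
Since $F$, $M$ and $Z_A$ are $O(d)$ everywhere, $\Omega$ contributes $o(\delta^2)$ to each of the expectations of these functions, or of their products with $K'$ and $K''$, that appear below.

The rows and columns of $K$ have mean one, so $\E_\mu[MK]=\E_PF$. With (\ref{eq:sign}), this gives $\E_\mu[(M+Z_A)K]\leq\E_PF$. Outside $\Omega$ we have $M+Z_A=1+o(1)\geq1/2$, and therefore $\E_\mu[(M+Z_A)K'']\geq\nu/2-o(\delta^2)$. Subtracting, and using (\ref{eq:split}) and (\ref{eq:rem}), we obtain
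\begin{equation}\label{eq:fair}
\E_P[FK']\leq\E_PF-\nu/2+o(\delta^2).
\end{equation}

Let $\tilde F$ equal $F$ outside $\Omega$ and one on $\Omega$. Then $\tilde F=1+o(1)$ uniformly, and (\ref{eq:fair}) holds with $\tilde F$ in place of $F$. Wherever $K''>0$ we have $K'\geq6$. Thus on the support of $P$,
\[
\log K\leq\log K'+K''/6\leq\tilde FK'-1-\log\tilde F+K''/6 .
\]
Take expectations under $P$. Since $P\leq3\mu$, the last term contributes at most $\nu/2$, which cancels the term $-\nu/2$ in (\ref{eq:fair}). Using part (b) of the lemma in the last step, we get
\begin{align*}
G_k&\leq\E_P[\tilde F-1-\log\tilde F]+o(\delta^2)\\
&\leq\bigl(\tfrac12+o(1)\bigr)\,t^2\,\E_PZ_B^2+o(\delta^2)\\
&\leq\frac{\delta^2}{2}\cdot\frac{f_d-\kappa^2}{(1-\kappa)^2}+o(\delta^2).
\end{align*}
The second fraction has derivative $2(f_d-\kappa)/(1-\kappa)^3$ in $\kappa$. On $0\leq\kappa\leq f_d$ it is therefore at most its value at $\kappa=f_d$, which is $f_d/(1-f_d)$. This proves (\ref{eq:goal}), and with it Result 4.

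\section{Discussion}

Counting phenotypes refines the mutual information bound into a sequence of attainable bounds $0=G_1\leq G_2\leq\dots\leq I$. We have described how steeply this sequence can rise. With $n$ environments it lies on or above the straight line from $G_1$ to $G_n=I$. With no limit on the number of environments it obeys the quadratic law of Result 3, which is asymptotically exact for the cues of Result 4. For instance, the choice $\gamma_m=m^{-1/5}$ gives cues for which the best organism with $\lfloor0.99m\rfloor$ phenotypes gains only a share of order $m^{-1/5}$ of what the best organism with $m$ phenotypes gains.

Why should the last few phenotypes matter so much? In Example 2, each prediction is only slightly better than a guess. A lineage that acts on some of the predictions has an advantage of order $\gamma$ and bears a risk of order one. It can afford to commit a share of order $\gamma$ of its offspring, and so it gains order $\gamma^2$. A lineage that acts on all of the predictions bears no risk, because one of them is sure to be right. It can commit all of its offspring and collect the whole advantage. The rank argument of the previous section shows that no design with a fixed fraction fewer phenotypes removes this risk.

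The effect depends on hedging. If an organism answers cue $c$ with the single phenotype $g(c)$, the optimality condition following (\ref{eq:K}) and Gibbs' inequality limit its gain over the best uninformed strategy to $I(\Phi;g(C))$. The fitnesses $w_{\phi j}=\Pr(\phi\,|\,g(C)=j)/p(\phi)$ attain this limit. The proportional bound of \cite{BNOP} then rules out a collapse. The effect also depends on the value being small, since (\ref{eq:h}) gives $h_f(G)\geq f(G-1)$.

These results bear on the evolution of plasticity. Suppose that maintaining a phenotype has a fixed cost in growth rate, equal to $\gamma_m/(2m)$ for the cues of Result 4. For large $m$, the information gained repays the cost of the complete repertoire about twice over. For any fixed $0<f<1$, it fails to repay the cost of any repertoire of size $\lfloor fm\rfloor$. A response to a cue can thus be worth having even though all of these partial versions are not.

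Our extremal cues are mathematical constructions, and we do not suggest that they are typical. They use $d^s$ environments, and their mutual information tends to one, far above $G_m$. We do not know whether the same collapse can occur when $G_m=I$, so that the complete repertoire extracts everything that the cue has to offer.

\end{document}
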